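# Exponential Lower Bounds for Novelty Detection by Fourier Feature Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Feature Information Gain (RFIG) is an exploration bonus built from $D$ Fourier features. Radji and Maillard bound its additive error using $D$ nearly linear in the state dimension $d$. We show that singling out unvisited states can require $D$ exponential in $d$, however much data has been collected.

First, let one bounded controllable coordinate be accompanied by $d-1$ Gaussian distractors. Suppose the data are i.i.d. and cover an interval of that coordinate, and the regularization is fixed. If $\log D=o(d)$, then for any isotropic kernel and any length-scale fixed in advance, the distractor-averaged posterior variance is asymptotically the same at visited and unvisited positions. Fewer than $4^d$ features suffice to detect distant positions.

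Second, let the frequencies be optimized with full knowledge of the environment. For an explicit pair of disjoint regions and $D<2^d$ complex exponentials, the best population ratio of unvisited to visited variance is exactly $(2^d-1)/(2^d-D)$.

## 1 Introduction

Optimistic Reinforcement Learning (RL) adds to the reward a bonus that should be large where the agent has not been and small where it has. Radji and Maillard (2025) obtain such a bonus by computing the information gain of a Gaussian process (GP) with random Fourier features. When the regularization grows linearly with the sample size, they prove that a number of features nearly linear in $d$ gives a small additive error. They leave three extensions open: very high-dimensional inputs, length-scale tuning, and other kernels.

**Research question.** Their agent rescales the bonus before using it, so the relevant quantity is a ratio. If the mean bonus on an unvisited region is at most $R$ times the mean on the visited one, then any rescaling that pays $1$ in the first region pays at least $1/R$ in the second. This leads us to ask:

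> *How many Fourier features are needed for a region that was never visited to receive a much larger bonus than a region visited arbitrarily often?*

**Contributions.** We give two models in which the answer is $e^{\Theta(d)}$.

- *Random frequencies.* With Gaussian distractors, i.i.d. data and fixed regularization, the mean posterior variance is constant over any fixed range of the controllable coordinate, up to a relative error of order $\sqrt{\log(Dd)/d}$ in probability. The bound is the same for every sample size, isotropic kernel and length-scale (Theorem 6, Corollary 7). Exponentially many features remove the obstruction (Proposition 8).
- *Arbitrary frequencies.* When the visited region is a certain noisy copy of the unvisited one, we find the exact optimal population ratio over all complex exponential features (Theorem 10). Similar upper bounds hold in expectation for the cosine features of RFIG and, up to exponential sample sizes, for exact shift-invariant GPs (Corollary 11).

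These results are consistent with the additive guarantee of Radji and Maillard. They show that it cannot be strengthened to a general guarantee of novelty detection with subexponentially many features.

**Outline.** Sections 2 and 3 cover earlier work and notation. Section 4 states the bounds, and Section 5 relates them to the design choices of RFIG. Proofs are in Appendix A.

## 2 Related Work

**Approximating a given kernel.** The analysis of RFIG rests on uniform kernel approximation (Rahimi and Recht, 2007; Sutherland and Schneider, 2015). Known lower bounds concern spectral approximation (Avron et al., 2017) or kernel values (Mahabadi et al., 2026). The tendency of random features to underestimate uncertainty is called variance starvation (Wang et al., 2018; Mutný and Krause, 2018). A poor approximation of one kernel could still be a good novelty signal, so these results do not answer our question.

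**Random features in high dimension.** Yehudai and Shamir (2019), Ghorbani et al. (2021) and Donhauser et al. (2021) prove limits for regression. We borrow from this literature the near-orthogonality of high Hermite components. Our obstruction is of a different kind: a fixed function of one coordinate can be fitted to fixed accuracy with polynomially many features, whereas the bonus needs exponentially many.

**Noise and novelty bonuses.** The attraction of novelty-seeking agents to noise is the noisy-TV problem (Burda et al., 2019). It motivates learning features that discard noise, as Henaff et al. (2022) do for elliptical bonuses. Jeong et al. (2026) study how random network distillation can assign little novelty to unseen states.

**Christoffel functions.** The population version of the posterior variance is an inverse regularized Christoffel function (Pauwels et al., 2018). Erdélyi et al. (2020) and Zhang (2026) give frequency-independent bounds in one dimension. The closest precursor of Section 4.2 is Vybíral (2020, Theorem 7), whose paper settled a conjecture of Novak. It shows that a sum $f$ of $D$ exponentials satisfies $|f(0)|^2\le D\,\mathbb E|f(Z-Z')|^2$ for i.i.d. $Z,Z'$. This is the case of Proposition 9 with one test point and no regularization, and it yields the corresponding case of Theorem 10(i). For a general test distribution, applying it pointwise bounds the ratio by $D$, where we obtain $1$.

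## 3 Background on Fourier Features and Novelty Ratios

**Definition 1 (Fourier map).** Take frequencies $\omega_1,\dots,\omega_D\in\mathbb R^d$ and amplitudes $a_j>0$ with $\sum_j a_j^2=1$. An *exponential map* has $\phi_j(x)=a_je^{i\omega_j\cdot x}$. A *cosine map* has $\phi_j(x)=\sqrt2a_j\cos(\omega_j\cdot x+b_j)$. Both are called Fourier maps.

RFIG uses a cosine map with equal amplitudes and independent uniform phases. Sine–cosine pairs are unitarily equivalent to an exponential map.

Throughout, the stored states $x_1,\dots,x_n$ are i.i.d. from a distribution $P$. For $\lambda>0$, set

$$
\Lambda=\Big(\lambda I+\sum_{t=1}^n\phi(x_t)\phi(x_t)^*\Big)^{-1},\qquad q_n(x)=\phi(x)^*\Lambda\phi(x).
$$

The posterior variance is $\lambda q_n$, and the RFIG bonus is $\widehat{\rm IG}=\frac12\ln(1+q_n)$.

**Definition 2 (Novelty ratio).** For a test distribution $Q$, let $V(Q)=\int q_n\,dQ$ and $\mathcal R_n(Q)=V(Q)/V(P)$.

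Since $q/(1+q/2)\le\ln(1+q)\le q$ and $q_n\le2/\lambda$, this ratio controls the bonus:

$$
\frac{\int\widehat{\rm IG}\,dQ}{\int\widehat{\rm IG}\,dP}\le\big(1+\tfrac12\|q_n\|_\infty\big)\mathcal R_n(Q)\le(1+1/\lambda)\,\mathcal R_n(Q).\tag{1}
$$

**Population quantities.** For $\tau>0$, define

$$
\Sigma_P=\int\phi\phi^*dP,\quad A_P=\Sigma_P+\tau I,\quad B(Q\mid P)=\operatorname{tr}(\Sigma_QA_P^{-1}),\quad N(P)=B(P\mid P).
$$

Then $N(P)=D-\tau\operatorname{tr}A_P^{-1}\le\min\{D,\operatorname{tr}\Sigma_P/\tau\}$. We call $B(Q\mid P)/N(P)$ the *population ratio*.

If $\Sigma_P$ is invertible and $\lambda$ is fixed, the law of large numbers gives $\|q_n\|_\infty\to0$ and $\mathcal R_n(Q)\to\operatorname{tr}(\Sigma_Q\Sigma_P^{-1})/D$ almost surely. For finite $n$ we use the following estimates, which are of a standard type (compare Mourtada and Rosasco, 2022).

**Lemma 3 (Sampling).** For a fixed Fourier map with $\Sigma_P\ne0$, and $\tau=\lambda/n$,

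$$
A_P^{-1}\preceq n\,\mathbb E\Lambda\preceq(1+2/\lambda)A_P^{-1},\qquad \mathbb E[1/V(P)]\le n/N(P).
$$

## 4 Limits of Fourier Feature Information Gain

We first treat frequencies drawn without knowledge of the environment, and then frequencies chosen with full knowledge of it.

### 4.1 Random Frequencies

**Assumption 4 (Distractors).** Let $d\ge2$ and $K\ge1$. Let $\nu$ be a probability measure on $[-K,K]$ that dominates a positive multiple of Lebesgue measure on some interval. For a unit vector $v$, let $Q_u$ be the law of $uv+\xi$, where $\xi$ is standard Gaussian in $v^\perp$. The visited distribution is $P=\int Q_u\,d\nu(u)$.

Here $u$ is the position that the agent controls, and all positions carry the same noise. For example, $\nu$ may be uniform on $[-\sqrt3,\sqrt3]$ with $K=100$. The test positions then extend to a hundred standard deviations.

**Assumption 5 (Incoherence).** The frequencies are nonzero, and their directions $\hat\omega_j=\omega_j/\|\omega_j\|$ satisfy $|\hat\omega_i\cdot\hat\omega_j|\le1/2$ for $i\ne j$.

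**Theorem 6 (The mean variance is flat).** Under Assumptions 4 and 5, fix a Fourier map with any amplitudes, phases and frequency lengths. Draw $v$ uniformly from the sphere, and then draw the sample. For every $n\ge1$, $\lambda>0$ and $\varepsilon\in(0,1)$,

$$
\mathbb P\Big[\sup_{|u|\le K}|\mathcal R_n(Q_u)-1|>\varepsilon\Big]\le\frac C\varepsilon\sqrt{\Big(1+\frac1\lambda\Big)\frac{\ln(Dd)}d},\tag{2}
$$

where $C$ depends only on $\nu$ and $K$.

**Corollary 7 (Feature dimension lower bound).** Under Assumption 4, let $v$ be the first coordinate vector. Let RFIG draw i.i.d. frequencies from any rotation-invariant law with no atom at zero. Then (2) holds over the features and the sample. In particular, for $\lambda\ge1$, obtaining $\sup_{|u|\le K}\mathcal R_n(Q_u)\ge2$ with probability $1/2$ requires $D\ge e^{cd}/d$, where $c=c(\nu,K)>0$.

This covers the RBF and Matérn kernels. The length-scale may depend on $d$, $D$, $n$ and $\nu$. The exponential order is attained.

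**Proposition 8 (Exponentially many features suffice).** Under Assumption 4, let $\nu$ have mean $0$ and variance $1$. Use RFIG with $D=\binom{2d}d<4^d$ and RBF frequencies $\omega_j=g_j/\ell$, where the $g_j$ are standard Gaussian. For fixed $\lambda$, almost surely,

$$
\lim_{\ell\to\infty}\lim_{n\to\infty}\mathcal R_n(Q_u)\ge u^2/4 .
$$

### 4.2 Arbitrary Frequencies

Frequencies aligned with $v$ would ignore the distractors, so one may hope that learning the frequencies always helps. The next inequality limits this hope. For cosine maps, $\mathbb E_b$ averages over independent uniform phases. For exponential maps it can be omitted.

**Proposition 9 (Noisy data cover their clean source).** Let $X\sim Q$ and let $Z,Z'$ be i.i.d. and independent of $X$, with arbitrary laws on $\mathbb R^d$. Let $\bar P$ be the law of $X+Z-Z'$. For all frequencies, amplitudes and $\tau>0$,

$$
\mathbb E_bB(Q\mid\bar P)\le\mathbb E_bN(\bar P).
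$$

Every centered Gaussian noise has the form $Z-Z'$. We use a discrete noise instead, which lets us make the two regions disjoint.

**Construction.** Let $\mathcal C\subseteq\{0,1\}^d$ be a binary linear code with $M\ge2$ words and minimum distance $\Delta$. Let $Q$ be any distribution on $(2\mathbb Z)^d$. Let $P$ be the law of $X+Z-Z'$, where $X\sim Q$ and $(Z,Z')$ is an independent uniform pair of *distinct* codewords.

Every visited state has at least $\Delta$ odd coordinates, so the supports of $P$ and $Q$ are at distance at least $\sqrt\Delta$. The full cube gives $M=2^d$. For large $d$, the Gilbert–Varshamov bound gives $M\ge2^{0.18d}$ with supports at distance at least $\sqrt d/2$.

**Theorem 10 (The optimal ratio).** In this construction, let $m=\min\{D,1+1/\tau\}$.

(i) If $m<M$, every exponential map satisfies

$$
\frac{B(Q\mid P)}{N(P)}\le\frac{M-1}{M-m}.
$$

(ii) If $2m<M-1$, every choice of frequencies and amplitudes for a cosine map satisfies

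$$
\frac{\mathbb E_bB(Q\mid P)}{\mathbb E_bN(P)}\le\frac{M-1}{M-1-2m}.
$$

(iii) For $D<M$, the supremum of the population ratio over exponential maps and $\tau>0$ equals $(M-1)/(M-D)$. For $D=M$ it is infinite.

On the full cube, a ratio of $2$ therefore needs more than $2^{d-1}$ exponentials. A single non-Fourier feature, the indicator of $(2\mathbb Z)^d$, gives an infinite ratio.

**Corollary 11 (Finite samples and exact kernels).** In the same construction, let $m=\min\{D,1+n/\lambda\}<(M-1)/2$. Fix the frequencies and amplitudes before sampling. With expectations over the sample and any uniform phases,

$$
\mathbb E\!\int\widehat{\rm IG}\,dQ\le\Big(1+\frac1\lambda\Big)\Big(1+\frac2\lambda\Big)\frac{M-1}{M-1-2m}\;\mathbb E\!\int\widehat{\rm IG}\,dP .
$$

The same statement, with $m=1+n/\lambda$, holds for the exact information gain of every continuous shift-invariant kernel with unit diagonal.

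## 5 Consequences for Exploration in RL

**Length-scale selection.** Radji and Maillard recommend a length-scale proportional to the square root of the effective dimension. By Corollary 7, no choice made in advance rescues subexponential $D$ in the distractor model. The proof shows why. Low frequencies span functions that are nearly polynomials of degree $O(\log(Dd))$, and most of these barely depend on a given direction. High frequencies are nearly uncorrelated at every position, so they contribute the same variance everywhere.

**Normalization and subsampling.** If $\nu$ has mean $0$ and variance $1$, all coordinates in Corollary 7 are already standardized. In Theorem 10, a fixed affine normalization is absorbed into the frequencies and phases. Uniformly subsampling i.i.d. data only changes $n$.

**Size of the bonus.** At the experimental value $\lambda=1$ and with $\log D=o(d)$, (1) and Corollary 7 bound the ratio of mean RFIG bonuses by $2+o(1)$ in probability. The factor $2$ comes only from the logarithm.

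**Allocation of visits.** In the construction of Section 4.2, suppose an agent spends a fraction $w$ of its time in $Q$ so as to maximize the population objective $\ln\det A_{(1-w)P+wQ}$. This function is concave in $w$. For exponential maps, Proposition 9 says that its derivative at $w=1/M$ is nonpositive. It therefore has a maximizer with $w\le1/M$, for every $D$ and $\tau$.

## 6 Conclusion

We exhibited two noisy models in which a Fourier information-gain bonus needs exponentially many features to single out an unvisited region. In the first, changing the isotropic kernel or its length-scale does not help. In the second, even optimal frequencies do not help.

**Scope.** The results concern mean bonuses computed from i.i.d. data. They are not regret bounds, since an agent might exploit very small differences in the bonus or reach a region by chance. We have not optimized the constant in Theorem 6, which says little about low-dimensional benchmarks.

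**Future directions.** It remains open to handle adaptively collected trajectories, frequencies fitted to the stored sample, and very small $\lambda$ in (2).

## References

- Avron, Kapralov, Musco, Musco, Velingker, Zandieh (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*.
- Beauchard, Jaming, Pravda-Starov (2018). Spectral inequality for finite combinations of Hermite functions and null-controllability of hypoelliptic quadratic equations. arXiv:1804.04895.
- Burda, Edwards, Storkey, Klimov (2019). Exploration by random network distillation. *ICLR*.
- de Boor, Ron (1990). On multivariate polynomial interpolation. *Constructive Approximation*.
- Donhauser, Wu, Yang (2021). How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*.
- Erdélyi, Musco, Musco (2020). Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*.
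- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- Henaff, Raileanu, Jiang, Rocktäschel (2022). Exploration via elliptical episodic bonuses. *NeurIPS*.
- Jeong, Lee, Choi, Yang, Han (2026). Mitigating overgeneralization in RND via spectral target design. arXiv:2611.33850.
- Mahabadi, Silwal, Wagner (2026). Random Fourier features in near-linear time. arXiv:2610.14751.
- Mourtada, Rosasco (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*.
- Mutný, Krause (2018). Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
- Pauwels, Bach, Vert (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*.
- Radji, Maillard (2025). Information-based exploration via random features for reinforcement learning. *ACML*; arXiv:2607.17981.
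- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Sutherland, Schneider (2015). On the error of random Fourier features. *UAI*.
- Vybíral (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*; theorem numbering from arXiv:1909.11726.
- Wang, Gehring, Kohli, Jegelka (2018). Batched large-scale Bayesian optimization in high-dimensional spaces. *AISTATS*.
- Yehudai, Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zhang (2026). Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.

# Supplementary Materials

## Appendix A. Full Proofs

### A.1 Sampling

**Proof of Lemma 3.** Write $A=A_P$ and $\Sigma=\Sigma_P$. Since $\mathbb E\Lambda^{-1}=nA$, operator convexity of the inverse gives the lower bound.

For the upper bound, use

$$
y^*\Lambda y=\min_{c\in\mathbb C^n}\ \|c\|^2+\lambda^{-1}\Big\|y-\sum_tc_t\phi(x_t)\Big\|^2
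$$

with $w=A^{-1}y$ and $c_t=\phi(x_t)^*w/n$. Then $\mathbb E\|c\|^2=w^*\Sigma w/n$. The residual has mean $\tau w$ and total variance at most $2w^*\Sigma w/n$, because $\|\phi\|^2\le2$. Hence $n\,\mathbb E\,y^*\Lambda y\le(1+2/\lambda)w^*Aw=(1+2/\lambda)y^*A^{-1}y$.

Finally, Cauchy–Schwarz gives $N(P)^2\le V(P)\operatorname{tr}(\Sigma A^{-1}\Lambda^{-1}A^{-1})$, and the last trace has expectation $nN(P)$. ∎

### A.2 A One-Dimensional Estimate

Let $h_j$ be the orthonormal Hermite polynomials, and let $\gamma$ denote standard Gaussian measure in the relevant dimension. In Sections A.2–A.5, constants depend only on $\nu$ and $K$.

The next lemma controls a function outside the visited set. Its proof is a propagation-of-smallness argument; see Beauchard et al. (2018) for related inequalities for finite Hermite sums.

**Lemma 12.** There are an integer $z\ge8$ and constants $C,r_0>0$ with the following property. Let $f(u)=\sum_jf_jh_j(u)$ take values in a Hilbert space, with

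$$
\sum_j\|f_j\|^2=1,\qquad r:=\sum_j(z^j-1)\|f_j\|^2<\infty .
$$

Write $\|f\|_\nu^2=\int\|f(u)\|^2d\nu(u)$. Then:

(a) if $r\le r_0$, then $\|f\|_\nu^2\ge1/4$;

(b) $\sup_{|u|\le K}\|f'(u)\|^2\le Cr\min\{1,\|f\|_\nu^2\}$.

**Proof.** Put $K_1=K+1$. There is $\alpha\ge2$ such that every Hilbert-valued polynomial $T$ of degree less than $J$ satisfies

$$
\max_{\zeta\in\mathbb C,\,|\zeta|\le K_1}\|T(\zeta)\|\le\alpha^J\|T\|_\nu .\tag{3}
$$

To see this, expand $T$ in the Legendre polynomials of the interval in Assumption 4. On a fixed disc these grow at most geometrically with the degree. Choose an integer $z$ with $\ln(\sqrt z/4)\ge2\ln(2\alpha)\log_2\alpha$.

Mehler's formula gives

$$
\sum_jz^{-j}|h_j(\zeta)|^2=(1-z^{-2})^{-1/2}\exp\Big(\frac{z|\zeta|^2-\operatorname{Re}\zeta^2}{z^2-1}\Big)\le2e^{2|\zeta|^2/z}.
$$

Thus $f$ is entire. With $G(R)=\max_{|\zeta|\le R}\|f(\zeta)\|^2$, Cauchy–Schwarz yields

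$$
G(R)\le2(1+r)e^{2R^2/z},\qquad\|f(\zeta)-f_0\|^2\le4re^{2|\zeta|^2/z}.\tag{4}
$$

Since $\|f_0\|^2\ge1-r$, the second bound gives (a) for small $r_0$. By Cauchy's estimate it also gives $\|f'(u)\|^2\le Cr$ on $[-K,K]$. This proves (b) when $r\le r_0$. For $r>r_0$ we also use $\|f'(u)\|^2\le G(K_1)$, so it suffices to prove

$$
G(K_1)\le C(1+r)\|f\|_\nu^2 .\tag{5}
$$

Let $\Theta=G(2\alpha K_1)/G(K_1)$. On $|\zeta|\le K_1$, the Taylor polynomial of degree $J-1$ approximates $f$ within $2(2\alpha)^{-J}G(2\alpha K_1)^{1/2}$. By (3),

$$
G(K_1)^{1/2}\le\alpha^J\|f\|_\nu+4\cdot2^{-J}\,\Theta^{1/2}G(K_1)^{1/2}.
$$

Taking the least $J$ with $2^J\ge8\sqrt\Theta$ gives

$$
G(K_1)\le4(256\,\Theta)^{\log_2\alpha}\|f\|_\nu^2.\tag{6}
$$

To bound $\Theta$, set $R^2=(2\alpha K_1)^2+8\ln(8(1+r))$. By (4) and $z\ge8$,

$$
\int_{|u|>R}\|f\|^2d\gamma\le2(1+r)e^{-R^2/8}\int e^{3u^2/8}d\gamma\le\tfrac12 .
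$$

Hence $G(R)\ge1/2$. Also $G(\sqrt zR/4)\le2(1+r)e^{R^2/8}\le C(1+r)^2$.

By Hadamard's three-circle theorem, $\ln G$ is convex in the logarithm of the radius. Since $R\ge2\alpha K_1$, comparing slopes gives

$$
\frac{\ln\Theta}{\ln(2\alpha)}\le\frac{\ln(C(1+r)^2)}{\ln(\sqrt z/4)}.
$$

By the choice of $z$, we get $\Theta^{\log_2\alpha}\le C(1+r)$. With (6), this proves (5). ∎

### A.3 Low Frequencies

Put $\eta=\ln(Dd)/d$. In proving Theorem 6 we may assume that $\eta$ is below a small constant, since otherwise (2) is trivial. In particular, $d$ is large. Define

$$
k_*=\lceil2\ln(Dd)\rceil,\qquad L=\{j:\|\omega_j\|^2\le8k_*\},\qquad H=\{1,\dots,D\}\setminus L.
$$

For $f\in L^2(\gamma)$, let $f^{(k)}$ be its Hermite component of total degree $k$. The expansion $e^{i\rho t}=e^{-\rho^2/2}\sum_k(i\rho)^kh_k(t)/\sqrt{k!}$ shows that $\phi_j^{(k)}$ is a multiple of $h_k(\hat\omega_j\cdot x)$, with

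$$
\|\phi_j^{(k)}\|^2=a_j^2\,\kappa_{jk}\,e^{-\|\omega_j\|^2}\frac{\|\omega_j\|^{2k}}{k!}.\tag{7}
$$

Here $\kappa_{jk}\in[0,2]$ depends on $k$ only through its parity.

The inner product of $h_k(\hat\omega_i\cdot x)$ and $h_k(\hat\omega_j\cdot x)$ is $(\hat\omega_i\cdot\hat\omega_j)^k$, and $D(3/5)^{k_*}\le1/d$. Therefore, whenever all pairs of directions satisfy $|\hat\omega_i\cdot\hat\omega_j|\le3/5$, Gershgorin's theorem gives

$$
\Big\|\sum_j\theta_j\phi_j^{(k)}\Big\|^2=(1\pm1/d)\sum_j|\theta_j|^2\|\phi_j^{(k)}\|^2\qquad(k\ge k_*).\tag{8}
$$

View $f$ as the function $u\mapsto f(uv+\cdot)$, with values in the Gaussian $L^2$ space of $v^\perp$, and let $f_j$ be its Hermite coefficients in $u$. With $z$ from Lemma 12, define the Hermitian form

$$
\mathcal E_v(f)=\sum_j(z^j-1)\|f_j\|^2=\sum_{s\ge1}\frac{(z-1)^s}{s!}\|\partial_v^sf\|_\gamma^2 .
$$

It is additive over the components $f^{(k)}$, and $\mathcal E_v(f^{(k)})\le z^k\|f^{(k)}\|^2$.

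**Lemma 13.** Every fixed $f$ in the span of $(\phi_j)_{j\in L}$ satisfies $\mathbb E_v\mathcal E_v(f)\le C\eta\|f\|_\gamma^2$.

**Proof.** Put $k_1=32z^2k_*$.

*Degrees $k\ge2k_1+2$.* Choose $k'\in\{k_1,k_1+1\}$ with the parity of $k$. For $j\in L$, (7) gives

$$
\|\phi_j^{(k)}\|^2\le(8k_*/k_1)^{k-k'}\|\phi_j^{(k')}\|^2\le(2z)^{-k}\|\phi_j^{(k')}\|^2 .
$$

Applying (8) at both degrees yields $\|f^{(k)}\|^2\le3(2z)^{-k}\|f\|^2$. These degrees together contribute at most $3\cdot2^{-2k_1-1}\|f\|^2\le C\|f\|^2/d$.

*Degrees $k\le2k_1+1$.* Since $\eta$ is small, $k\le d/(32z^2)$. Write $F=f^{(k)}$. On degree $k$, the Gaussian adjoints satisfy $\sum_i\partial_i^*\partial_i=k$ and $\sum_i\partial_i\partial_i^*=k+d$. Thus $\|\nabla F\|^2=k\|F\|^2$. Writing $\Delta$ for the Laplacian in this proof,

$$
\|\Delta F\|^2=\sum_i\langle\partial_iF,\partial_i^*\Delta F\rangle\le\sqrt{k(k+d)}\,\|F\|\,\|\Delta F\|.
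$$

Let $g$ be a standard Gaussian vector. Wick's formula writes $\mathbb E_g\|\partial_g^sF\|^2$ as a sum over $(2s-1)!!$ pairings. Each term has the form $\|\nabla^{s-2j}\Delta^jF\|^2$, which is at most $(k(k+d))^{s/2}\|F\|^2$ by the two preceding bounds.

The length of $g$ is independent of its direction, and $\mathbb E\|g\|^{2s}\ge d^s$. Using $(2s-1)!!\le2^ss!$, we obtain

$$
\mathbb E_v\|\partial_v^sF\|^2/s!\le(8k/d)^{s/2}\|F\|^2 .
$$

For $s=1$ the exact value is $(k/d)\|F\|^2$. Since $z\sqrt{8k/d}\le1/2$, summing over $s$ gives $\mathbb E_v\mathcal E_v(F)\le17z^2(k/d)\|F\|^2\le C\eta\|F\|^2$. Summing over $k$ completes the proof. ∎

### A.4 High Frequencies

A superscript $L$ will mean that only the features in $L$ are used.

**Lemma 14.** Suppose $|\hat\omega_j\cdot v|\le1/4$ for all $j$. Put $\tilde\Sigma_u=\Sigma^L_{Q_u}\oplus\operatorname{diag}(a_j^2)_{j\in H}$. Then for all $u$,

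$$
(1-C/d)\,\tilde\Sigma_u\preceq\Sigma_{Q_u}\preceq(1+C/d)\,\tilde\Sigma_u .
$$

**Proof.** Fix $u$. As functions of $\xi$, the features have shifted phases, and their frequencies $w_j$ are the projections of $\omega_j$ on $v^\perp$. The directions of the $w_j$ have inner products at most $(1/2+1/16)/(15/16)=3/5$ in absolute value. So (7) and (8) apply in $v^\perp$.

Use superscripts $<$ and $\ge$ for the parts of degree below $k_*$ and at least $k_*$ in $\xi$. For $j\in H$ we have $\|w_j\|^2\ge7.5k_*$, so

$$
\|\phi_j^<\|^2\le2a_j^2\,2^{k_*}e^{-\|w_j\|^2/2}\le\frac{a_j^2}{Dd^2},\qquad\|\phi_j\|^2=a_j^2\big(1\pm e^{-2\|w_j\|^2}\big).
$$

Let $f=\sum_j\theta_j\phi_j=f_L+f_H$ and $t^2=\sum_{j\in H}a_j^2|\theta_j|^2$. Cauchy–Schwarz gives $\|f_H^<\|\le t/d$, and hence

$$
\|f^<\|^2=\|f_L^<\|^2+O(1/d)\big(\|f_L^<\|^2+t^2\big).
$$

Applying (8) to $f$ and to $f_L$ gives

$$
\|f^\ge\|^2=(1+O(1/d))\big(\|f_L^\ge\|^2+t^2\big).
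$$

Adding the two estimates proves the lemma. ∎

### A.5 Flatness of the Variance

**Proof of Theorem 6.** Set $\tau=\lambda/n$ and

$$
S=2K\int_{-K}^K\int(\partial_v\phi_L)(\partial_v\phi_L)^*\,dQ_u\,du .
$$

*Step 1: the low block varies little in $u$.* Suppose $L$ is nonempty. Take a basis $(\theta_i)$ that is orthonormal for $A_\gamma^L$, and put

$$
F_i=\theta_i^*\phi_L,\qquad p_i=\|F_i\|_\gamma^2=1-\tau\|\theta_i\|^2,\qquad W=\sum_i\mathcal E_v(F_i).
$$

Both $\sum_ip_i=N^L(\gamma)$ and $W$ are traces, so they do not depend on the basis. Using a basis independent of $v$, Lemma 13 gives

$$
\mathbb E_vW\le C\eta N^L(\gamma).\tag{9}
$$

Now, given $v$, choose the basis to be orthogonal for $A_P^L$ as well. Indices with $p_i=0$ contribute nothing below. For the others, put $r_i=\mathcal E_v(F_i)/p_i$ and $g_i=\|F_i\|_P^2/p_i$. Then

$$
\theta_i^*A_P^L\theta_i=p_ig_i+1-p_i\ge\min\{1,g_i\}.
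$$

Lemma 12(b), applied to $F_i/\sqrt{p_i}$, gives $\theta_i^*S\theta_i\le Cp_ir_i\min\{1,g_i\}$. Therefore

$$
\operatorname{tr}\big(S(A_P^L)^{-1}\big)=\sum_i\frac{\theta_i^*S\theta_i}{\theta_i^*A_P^L\theta_i}\le CW.\tag{10}
$$

By eigenvalue interlacing and Lemma 12(a),

$$
N(P)\ge N^L(P)=\sum_i\frac{p_ig_i}{p_ig_i+1-p_i}\ge\frac14\sum_{r_i\le r_0}p_i\ge\frac14\Big(N^L(\gamma)-\frac W{r_0}\Big).\tag{11}
$$

*Step 2: a good event for $v$.* Let $\mathcal G$ be the event that the hypothesis of Lemma 14 holds and $W\le r_0N^L(\gamma)/2$. The second condition is void if $L$ is empty. The spherical cap bound $\mathbb P[|\hat\omega\cdot v|>t]\le2e^{-dt^2/2}$, together with (9) and Markov's inequality, gives

$$
\mathbb P(\mathcal G^c)\le2De^{-d/32}+C\eta\le C\eta .
$$

*Step 3: the sample.* On $\mathcal G$, Lemma 14 gives $V(Q_u)=(1+O(1/d))\tilde V(u)$ uniformly in $u$, where

$$
\tilde V(u)=\mathbb E_\xi\big\|\Lambda_{LL}^{1/2}\phi_L(uv+\xi)\big\|^2+\sum_{j\in H}a_j^2\Lambda_{jj}
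$$

and $\Lambda_{LL}$ is the principal submatrix on $L$. Put $Y=\operatorname{tr}(\Lambda_{LL}S)$. The triangle inequality and Cauchy–Schwarz in $u$ give

$$
\big|\tilde V(u)^{1/2}-\tilde V(u')^{1/2}\big|\le\sqrt Y\qquad(u,u'\in[-K,K]).
$$

Since $V(P)=\int V(Q_u)\,d\nu(u)$, it follows that

$$
\sup_{|u|\le K}\big|\mathcal R_n(Q_u)^{1/2}-1\big|\le C\Big(\frac1d+\sqrt{Y/V(P)}\Big).\tag{12}
$$

If $L$ is empty, then $Y=0$. Otherwise, integrating Lemma 14 against $\nu$ gives $A_P\succeq\frac12\big(A_P^L\oplus\operatorname{diag}(a_j^2+\tau)_{j\in H}\big)$. Lemma 3, (10) and (11) then show that on $\mathcal G$,

$$
\mathbb E[Y\mid v]\le\frac{C(1+1/\lambda)W}n,\qquad\mathbb E[1/V(P)\mid v]\le\frac{8n}{N^L(\gamma)} .
$$

Cauchy–Schwarz and (9) yield

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\sqrt{Y/V(P)}\big]\le C\sqrt{(1+1/\lambda)\eta}.
$$

Finally, $|\mathcal R^{1/2}-1|\le\varepsilon/3$ implies $|\mathcal R-1|\le\varepsilon$. Applying Markov's inequality in (12) and adding $\mathbb P(\mathcal G^c)$ proves (2). ∎

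**Proof of Corollary 7.** Rotating the frequencies, the sample and $v$ together leaves the ratios unchanged. Their law is therefore the same for fixed $v$ as for an independent uniform $v$. Assumption 5 fails with probability at most $D^2e^{-d/8}$, which is at most $C\eta$ when $\eta$ is small. Conditioning on the features and applying Theorem 6 gives (2). Taking $\varepsilon=1/2$ gives the bound on $D$. ∎

**Proof of Proposition 8.** We use the classical polynomial limit of exponential spaces (de Boor and Ron, 1990). There are $D$ multi-indices $\beta$ with $|\beta|\le d$. The functions $(g,b)\mapsto g^\beta\cos(b+|\beta|\pi/2)$ are analytic and linearly independent. Hence the matrix $T_{j\beta}=g_j^\beta\cos(b_j+|\beta|\pi/2)$ is almost surely invertible.

By Taylor's theorem, for $\ell\ge1$,

$$
\ell^{|\beta|}\sum_j(T^{-1})_{\beta j}\cos(g_j\cdot x/\ell+b_j)=\frac{x^\beta}{\beta!}+O\big(\|x\|^{d+1}/\ell\big).
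$$

So a basis of the feature span converges, in $L^2(P)$ and in $L^2(Q_u)$, to a basis of the polynomials of degree at most $d$. These are linearly independent in $L^2(P)$, so $\Sigma_P$ is invertible for large $\ell$.

The double limit therefore equals $D^{-1}\sum_i\int F_i^2\,dQ_u$ for any $P$-orthonormal basis $(F_i)$ of these polynomials. Choose a basis containing $(v\cdot x)h_\beta(\xi)$ for all Hermite products $h_\beta$ of degree at most $d-1$ on $v^\perp$. There are $\binom{2d-2}{d-1}\ge D/4$ such elements, and each contributes $u^2$. ∎

### A.6 Arbitrary Frequencies

**Proof of Proposition 9.** Translating the input multiplies an exponential map by a unitary matrix, and it preserves the law of a cosine map with uniform phases. Hence $\mathbb E_bB(Q\mid P)$ is unchanged when both distributions are translated by the same vector.

Let $\mu$ be the law of $Z$ and $P_1$ the law of $X+Z$. Then $\bar P$ is the $\mu$-mixture of the translates $P_1-y$. By operator convexity of the inverse,

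$$
A_{\bar P}^{-1}\preceq\int A_{P_1-y}^{-1}\,d\mu(y).\tag{13}
$$

Taking the trace against $\Sigma_Q$ gives

$$
\mathbb E_bB(Q\mid\bar P)\le\int\mathbb E_bB(Q+y\mid P_1)\,d\mu(y)=\mathbb E_bN(P_1).
$$

Taking the trace of (13) itself and using $N=D-\tau\operatorname{tr}A^{-1}$ gives $\mathbb E_bN(P_1)\le\mathbb E_bN(\bar P)$. The normalization of the amplitudes was not used. ∎

**Proof of Theorem 10.** Put $c=1/(M-1)$, $B=B(Q\mid P)$ and $N=N(P)$. For independent uniform codewords, the law of $X+Z-Z'$ is $\bar P=(P+cQ)/(1+c)$. Proposition 9 with regularization $\tau/(1+c)$ therefore gives

$$
\mathbb E_b\operatorname{tr}\big[(\Sigma_Q-\Sigma_P)(A_P+c\Sigma_Q)^{-1}\big]\le0.\tag{14}
$$

Let $s_i\ge0$ be the eigenvalues of $A_P^{-1/2}\Sigma_QA_P^{-1/2}$. Let $t_i\in[0,1]$ be the diagonal entries of $A_P^{-1/2}\Sigma_PA_P^{-1/2}$ in a corresponding orthonormal eigenbasis. Then $B=\sum_is_i$ and $N=\sum_it_i$.

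With $y_i=(s_i-t_i)/(1+cs_i)$, inequality (14) reads $\mathbb E_b\sum_iy_i\le0$. Hence

$$
\mathbb E_b(B-N)=\mathbb E_b\sum_i(1+cs_i)y_i\le c\,\mathbb E_b\big[B\max_iy_i\big].\tag{15}
$$

*(i)* For an exponential map there is no averaging, so

$$
y_i\le-\sum_{j\ne i}y_j\le\sum_{j\ne i}t_j\le\min\{D-1,1/\tau\}=m-1 .
$$

Then (15) gives $B(1-c(m-1))\le N$, which is the claim.

*(ii)* For any phases, $\phi=U\psi$ with $UU^*=I$, where $\psi$ lists the $2D$ exponentials $a_je^{\pm i\omega_j\cdot x}$. Thus

$$
y_i\le\frac{s_i}{1+cs_i}\le\sup_{\theta\ne0}\frac{\theta^*\Sigma_Q\theta}{\theta^*(A_P+c\Sigma_Q)\theta}\le\operatorname{tr}\big[\Sigma_Q^\psi(A_P^\psi+c\Sigma_Q^\psi)^{-1}\big].
$$

By (14) for $\psi$, the last trace is at most $N^\psi(P)\le\min\{2D,2/\tau\}\le2m$. Substituting in (15) proves the claim.

*(iii)* For $D<M$, the upper bound follows from (i). For attainment, let $D\le M$ and choose $w_1,\dots,w_D\in\{0,1\}^d$ that induce distinct characters $x\mapsto(-1)^{w_j\cdot x}$ of $\mathcal C$. Take $\omega_j=\pi w_j$ and $a_j=D^{-1/2}$.

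Modulo $2$, a state from $Q$ is zero and a state from $P$ is a uniform nonzero codeword. Orthogonality of characters gives

$$
\Sigma_Q=\frac{\mathbf 1\mathbf 1^\top}D,\qquad\Sigma_P=\frac{MI-\mathbf 1\mathbf 1^\top}{(M-1)D},\qquad B=\Big(\frac{M-D}{(M-1)D}+\tau\Big)^{-1}.
$$

Let $\tau\to0$. For $D<M$ we have $N\to D$, so $B/N\to(M-1)/(M-D)$. For $D=M$ we have $B=1/\tau$ and $N\le M$, so the ratio diverges. ∎

**Proof of Corollary 11.** Apply Lemma 3 conditionally on the phases, together with the logarithm bounds used in (1). This gives

$$
\mathbb E\!\int\widehat{\rm IG}\,dQ\le\frac{1+2/\lambda}{2n}\,\mathbb E_bB(Q\mid P),\qquad\mathbb E\!\int\widehat{\rm IG}\,dP\ge\frac{\mathbb E_bN(P)}{2n(1+1/\lambda)} .
$$

Theorem 10 now yields the first claim.

For an exact kernel, use Bochner's theorem and approximate the spectral measure weakly by finitely supported probability measures. The kernels of the resulting exponential maps converge pointwise to the given kernel. Information gain is a continuous function of the Gram matrix of $x,x_1,\dots,x_n$, and it is bounded by $\frac12\ln(1+1/\lambda)$. The bound with $m=1+n/\lambda$ holds for every $D$, so it passes to the limit by dominated convergence. ∎
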